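# On Generative Separability, and the Burn-In of Discriminative Estimation with Overlapping Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples a discriminative learner needs before it can estimate the difference of two exponential family parameters at nearly the parametric $\ell_\infty$ rate. Prasad, Niculescu-Mizil and Ravikumar bound this burn-in through the separability of the logistic loss, and obtain a polynomial in the sparsity. We show that the relevant quantity is the separability of the *generative* loss. Suppose that the sufficient statistics are light-tailed and nondegenerate, and that the difference has bounded $\ell_2$ norm. Given polylogarithmically many samples, a linear-time estimator that never sees the base measure then inherits the separability-based guarantees of generative estimation, at the cost of a factor $\sqrt{\log n}$ in the rate. Conversely, for $(2,\beta,\infty)$-separable families in dimension $p\ge\beta^{-4}$, every discriminative estimator has a worst-case burn-in of order $\beta^{-2}\log p$, even when the Fisher information is the identity. The two bounds match up to logarithmic factors.

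## 1 Introduction

Suppose that two classes are drawn from one exponential family, and that we wish to estimate the difference $\theta^*$ of their parameters. A *generative* learner knows the family and can fit each class separately. A *discriminative* learner knows only that the log-odds are linear in the sufficient statistics. Following Efron [7] and Ng and Jordan [18], Prasad, Niculescu-Mizil and Ravikumar [20] compared the two in high dimensions. They introduced the *separability* of a loss, a constant $\beta$ that controls the nonlinearity of its gradient in the $\ell_\infty$ norm. They showed that an $M$-estimator attains the rate $\sqrt{\log p/n}$ after a "burn-in" of about $\beta^{-2}\log p$ samples. The isotropic Gaussian likelihood has $\beta=\infty$, whereas their bound for the logistic loss decays polynomially in the sparsity $s$ of $\theta^*$. They concluded that the choice between the two approaches turns on which loss is more separable.

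That comparison is between upper bounds for two particular estimators. It leaves open whether a discriminative learner must pay for sparsity, and whether any learner must pay for poor separability. We answer both questions for classes that overlap, in the sense that $\|\theta^*\|_2$ is bounded, under the tail and nondegeneracy conditions of Section 2.

Our first result is a construction. We give a discriminative estimator whose output is, with high probability, exactly the solution of an $\ell_1$-regularized generative likelihood problem. The mean of the sufficient statistics in that problem is perturbed by $O(\sqrt{\log n\log(np)/n})$ in each coordinate. This needs only $n\gtrsim\log^8(np)$, and no sparsity. The separability analysis of the generative loss therefore applies to a learner that does not know this loss. For Naive Bayes models, the burn-in no longer depends on $s$. Logistic regression behaves differently: at the usual regularization level, it can lose a factor $\sqrt s$ in the rate even on isotropic Gaussians.

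Our second result is a lower bound. On $(2,\beta,\infty)$-separable families with $p\ge\beta^{-4}$, no discriminative estimator attains the parametric rate when $\log p\ll n\ll\beta^{-2}\log p$. Separability thus determines the minimax burn-in, up to logarithmic factors. We also show that a bound on $\|\theta^*\|_2$ cannot be dispensed with.

## 2 Background and Setup

Let $P_\theta$ have density $h(x)\exp(\langle\theta,\phi(x)\rangle-A(\theta))$, where $\phi(x)\in\mathbb R^p$ and the natural parameter space is open. We observe $n$ independent samples from each of $P_0=P_{\theta_0^*}$ and $P_1=P_{\theta_1^*}$. The target is $\theta^*=\theta_1^*-\theta_0^*$. We write $|||\cdot|||_\infty$ for the $\ell_\infty/\ell_\infty$ operator norm, and set
$$\varepsilon_n=\sqrt{\log n\,\log(np)/n}.$$

**Generative Estimation.** Let $\mu_1=\nabla A(\theta_1^*)$, and define
$$K(\Delta)=A(\theta_1^*+\Delta)-A(\theta_1^*)-\langle\mu_1,\Delta\rangle,\qquad H=\nabla^2K(0),\qquad R(\Delta)=\nabla K(\Delta)-H\Delta .$$
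Thus $K$ is the excess population loss of the generative model for class 1, and $H$ is its Fisher information. The remainder $R$ is the same for the empirical and population losses.

**Definition 1** ([20])**.** *The generative loss is $(\alpha,\beta,\gamma)$-separable over $S\subseteq[p]$ if $\|R(\Delta)\|_\infty\le\|\Delta\|_\infty^\alpha/\beta$ for all $\Delta$ supported on $S$ with $\|\Delta\|_\infty\le\gamma$.*

**Discriminative Estimation.** An estimator is *discriminative* if it depends only on the labelled values of $\phi$ and on tuning constants. It has no access to $h$ or $A$.

**Assumptions.** Fix $B>0$ and $L\ge1$.

- (B1) **Overlap.** $\|\theta^*\|_2\le B$.
- (B2) **Nondegeneracy.** $H\succeq I/L$.
- (B3) **Light Tails.** $K(\Delta)\le L\|\Delta\|_2^2$ whenever $\|\Delta\|_2\le\max\{1/L,\ C_L(B+B^2)\}$. Here $C_L$ is a sufficiently large constant depending only on $L$.

Sub-Gaussian statistics satisfy (B3) for every $B$. Sub-exponential statistics satisfy it when $B$ is below a constant. For parameter error bounds we also use the conditions of [20], imposed on the generative loss.

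- (B4) **Generative Regularity.** For some $S\supseteq\operatorname{supp}(\theta^*)$ and $\psi\in(0,1]$, we have $|||H_{SS}^{-1}|||_\infty\le\kappa$ and $|||H_{S^cS}H_{SS}^{-1}|||_\infty\le1-\psi$, and the generative loss is $(\alpha,\beta,\gamma)$-separable over $S$.

We allow $S=[p]$, with $\psi=1$. This is the low-dimensional setting of [20], but here $p$ may exceed $n$.

**Outline.** Section 3 constructs the estimator, Section 4 derives its rates, and Section 5 gives the lower bounds. Full proofs are in the appendices.

## 3 Inheriting Separability

### 3.1 The Estimator

We use the Kullback–Leibler density-ratio loss [24, 19]. It is well known that its population version, minimized over the intercept, is $K(\theta-\theta^*)$ up to a constant. Its empirical version is another matter: it is a sum of exponentials that couples all coordinates, and existing analyses pay for this with a sparsity condition. We avoid the empirical loss by taking each gradient step on fresh data.

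Split each sample into $T+1$ batches of size $m=\lfloor n/(T+1)\rfloor$, and put $\varepsilon=\sqrt{\log(np)/m}$. Let $\hat\mu$ be the mean of $\phi$ over one batch of class 1. Pair up the other batches. For a pair $(X^{(0)},X^{(1)})$ and a parameter $w=(\theta,b)\in\mathbb R^{p+1}$, let
$$Z=(\phi(X^{(0)})-\hat\mu,\,1),\qquad Z'=(\phi(X^{(1)})-\hat\mu,\,1),\qquad g(w)=e^{\langle w,Z\rangle}Z-Z'.$$
Let $\hat g_t$ be the average of $g$ over batch $t$. Starting from $w_0=0$, iterate
$$u_{t+1}=w_t-\eta\,\hat g_t(w_t),\qquad w_{t+1}=\mathrm{ST}(u_{t+1}),\qquad t=0,\dots,T-1.\tag{1}$$
The map $\mathrm{ST}$ leaves the intercept unchanged. To every other coordinate it applies the smoothed soft-threshold
$$x\mapsto\operatorname{sign}(x)\int_0^{|x|}\min\{1,(y-\eta\lambda)_+/\varepsilon\}\,dy.$$
The estimate $\hat\theta$ consists of the first $p$ coordinates of $w_T$. Computing it takes $O(np)$ operations.

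### 3.2 Simulation of the Generative Estimator

**Theorem 1.** *Assume (B1)–(B3). There are constants $\eta,C_0,C$, depending only on $(L,B)$, with the following property. Let $T=\lceil C_0\log n\rceil$, $n\ge C\log^8(np)$ and $\lambda\ge C\varepsilon_n$. With probability at least $1-C\log^8(np)/n$, there is a vector $\xi$ with $\|\xi\|_\infty\le C\varepsilon_n$ such that*
$$\hat\theta=\operatorname*{argmin}_\theta\ A(\theta_0^*+\theta)-\langle\theta,\mu_1+\xi\rangle+\lambda\|\theta\|_1.\tag{2}$$

*Proof.* (Proof Sketch). The iteration contracts in $\ell_2$, but its $\ell_2$ fluctuations can be nearly of constant order, so contraction alone says little about one coordinate. We instead view the expected final state as a function of an earlier state. This function satisfies an averaged form of separability, in which the perturbation is random, and the averaged form survives composition. It follows that each sample moves each coordinate by $O(1/m)$ in root mean square, so the iterates concentrate in $\ell_\infty$ around a deterministic path. A coupling shows that this path stops moving. The last iterate is then an approximate fixed point of the population update, which is the optimality condition for (2). See Appendix A. $\square$

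**Discussion.** Problem (2) is what a generative learner would solve if it knew both $A$ and $\theta_0^*$, and observed the sample mean $\mu_1+\xi$ from class 1. Any guarantee for that learner which uses only the size of $\|\xi\|_\infty$ transfers to $\hat\theta$. The separability bounds of [20] are of this kind. We make no claim about the distribution of $\xi$. We do not know whether the factor $\sqrt{\log n}$, which comes from the number of batches, is necessary.

## 4 $\ell_\infty$-rates for Discriminative Estimation

### 4.1 General Families

**Corollary 2.** *In the setting of Theorem 1, assume (B4) and take $\lambda=4C\varepsilon_n/\psi$. If $2\kappa\lambda\le\gamma$ and $(2\kappa\lambda)^\alpha\le\beta\psi\lambda/4$, then on the event of Theorem 1,*
$$\operatorname{supp}(\hat\theta)\subseteq S\qquad\text{and}\qquad\|\hat\theta-\theta^*\|_\infty\le2\kappa\lambda.$$

For $\alpha=2$ and constant $\kappa,\psi$, the sample size requirement is
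$$n\gtrsim(\beta^{-2}+\gamma^{-2})\log n\log(np)+\log^8(np).\tag{3}$$
The estimator does not need to know $S$, $\beta$ or $\gamma$. We next instantiate the bound, writing $s=\|\theta^*\|_0$.

**Corollary 3.** *Assume (B1)–(B3) and $n\gtrsim\log^8(np)$. With the probability of Theorem 1, and with constants depending on $(L,B)$, the following hold.*

*(a) (Naive Bayes) If the coordinates of $\phi$ are independent under $P_1$, as for isotropic Gaussians, then $\operatorname{supp}(\hat\theta)\subseteq\operatorname{supp}(\theta^*)$ and $\|\hat\theta-\theta^*\|_\infty\lesssim\varepsilon_n$. Hence $\|\hat\theta-\theta^*\|_2\lesssim\sqrt s\,\varepsilon_n$.*

*(b) (Correlated Gaussians) If the classes are Gaussian with a common unknown covariance $\Sigma$, then $\|\hat\theta-\theta^*\|_\infty\lesssim|||\Sigma^{-1}|||_\infty\varepsilon_n$.*

*Suppose now that the two matrix conditions in (B4) hold for $S=\operatorname{supp}(\theta^*)$, and allow constants to depend also on $\kappa,\psi$. Then the conclusions of (a) hold in each of the following cases.*

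*(c) (Gaussian MRF) The classes are centered Gaussians, the covariance of class 1 has $|||\Sigma_1|||_\infty=O(1)$, the difference of the precision matrices has at most $d$ nonzeros per row, and $n\gtrsim d^2\log n\log(np)$.*

*(d) (Any family) $n\gtrsim s^2\log n\log(np)$.*

Parts (a) and (b) place no restriction on $s$. In (c), the burn-in depends on the degree of the *difference*, and not on the degrees of the two graphs or on the number of changed edges. There, (B1)–(B3) hold when $\Sigma_1$ has eigenvalues bounded above and below and the difference has Frobenius norm below a constant.

### 4.2 Logistic Regression

The choice of estimator matters in Corollary 3(a).

**Proposition 4.** *Let the classes be $\mathcal N(\pm\theta^*/2,I_p)$, where $\theta^*=(1,s^{-1/2},\dots,s^{-1/2},0,\dots,0)$ has $s$ entries equal to $s^{-1/2}$ after the first. There are universal constants $c,C>0$ such that, if*
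$$C\sqrt{\log(np)/n}\le\lambda\le c/(s+\log n),$$
*then the following holds with probability at least $1-C/n$. Every solution $\check\theta$ of $\ell_1$-regularized logistic regression, with penalty $\lambda$ and an unpenalized intercept, either has a false positive or satisfies $|\check\theta_1-1|\ge c\sqrt s\,\lambda$.*

So the constant in the error bound of [20, Corollary 3] cannot be universal. It contains the norm of the inverse logistic Hessian, which here is of order $\sqrt s$. For $p=n$ and $s\asymp n^{1/3}$, logistic regression with such a penalty has a false positive or an error of order at least $n^{-1/3}$. The estimator (1) has no false positives and error $O(n^{-1/2}\log n)$.

**Related Work.** The discriminative burn-in of [20] is of order $s^4\log p$ for typical bounded features. Self-concordance reduces it to $s^2\log p$ for logistic regression [2], and Liu et al. [17] obtain $s^2\log p$ for the density-ratio loss with a bounded ratio. These match Corollary 3(d) without its extra logarithms, but they do not improve when the family is more separable. The debiased density-ratio estimator of Kim et al. [14] asks that a product of two $\ell_2$ errors be $o(n^{-1/2})$, which again is ensured through sparsity. For linear and partially linear models, structure in the inverse covariance can substitute for sparsity of the coefficients [13, 3, 4]; Corollary 3(b) is close in spirit to those results. See [16] for an extension to treatment effects. We know of no earlier reduction such as Theorem 1 for general exponential families.

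Stochastic methods for sparse estimation are usually analyzed in $\ell_2$ [1]. Existing entrywise analyses use independent design entries [10], or contraction in an $\ell_q$ norm with $q$ large [15]. Our use of a Schatten norm for products of random Jacobians follows an idea from [12].

## 5 Lower Bounds

### 5.1 Separability Is Necessary

Let $\mathcal P(p,\beta)$ be the set of triples $(h,\theta_0^*,\theta_1^*)$ with $\phi(x)=x\in\mathbb R^p$ such that $\|\theta^*\|_2\le1$, $H=I$, $K(\Delta)\le\|\Delta\|_2^2$ for all $\Delta$, and the generative loss is $(2,\beta,\infty)$-separable over $[p]$. These models satisfy (B1)–(B4) with $B=L=\kappa=\psi=1$.

**Theorem 5.** *There is a universal $c>0$ such that, for $0<\beta\le1/2$, $p\ge\beta^{-4}$ and $\log p\le n\le\beta^{-2}\log p$, every discriminative estimator $\tilde\theta$ satisfies*
$$\sup_{\mathcal P(p,\beta)}\ \mathbb P\Big(\|\tilde\theta-\theta^*\|_\infty\ge c\min\Big\{1,\frac{\log p}{\beta n}\Big\}\Big)\ge\frac14 .$$
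*On the models used in the proof, the generative maximum likelihood estimator has error $O(\sqrt{\log p/n})$ with probability at least $1-1/p$, once $n\gtrsim\log p$.*

*Proof.* (Proof Sketch). One feature is a random sign, which slightly changes the variance of the others along a hidden sparse direction. Tilting along that direction would bias the sign, and a second-order change in the coefficient of the sign cancels this bias exactly. A learner who cannot find the direction cannot see the change. See Appendix E. $\square$

The bound exceeds $\sqrt{\log p/n}$ by an unbounded factor whenever $\log p\ll n\ll\beta^{-2}\log p$. By (3), the rate $\varepsilon_n$ is attained on $\mathcal P(p,\beta)$ once $n\gtrsim\beta^{-2}\log n\log(np)+\log^8(np)$. This identifies the discriminative burn-in as $\beta^{-2}$, up to logarithmic factors. The last sentence of the theorem shows that, below the burn-in, knowing $h$ can be worth a polynomial factor in the error.

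When separability holds only over the support, even knowing $h$ need not help.

**Theorem 6.** *For each $p\ge2$ there is a fixed base measure $h$ with the following property. Let $1\le s\le p^{1/3}$. There is a set of parameter pairs with $\|\theta^*\|_0\le s+1$ that satisfy (B1)–(B4), with $H=I$, $B=L=\kappa=\psi=1$ and $(\alpha,\beta,\gamma)=(2,1/(s+1),\infty)$. On this set, every estimator has worst-case $\ell_\infty$ error at least $c\min\{1,s\log p/n\}$ with probability at least $1/4$, where $c>0$ is universal.*

Hence the factor $s^2$ in Corollary 3(d) is optimal, even among generative estimators. Both theorems use the familiar second-moment method over sparse alternatives. Lower bounds of order $s\log p/n$ are known for precision matrices and regression [23, 5, 6]. In those constructions the extra error comes from unknown off-diagonal entries of a covariance matrix. Here the Fisher information of class 1 is exactly the identity, and the error comes from the third derivative of $A$, which is what separability measures.

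### 5.2 Overlap Is Necessary

The following example is a minimax form of the loss of efficiency that Efron [7] found for well-separated classes.

**Proposition 7.** *For every $B>0$ there are two one-dimensional models with $|\theta^*|\le B+1$ that satisfy (B2)–(B4) with universal constants, and have the following property. If $n\le e^{B^2/8}/2$, then every discriminative estimator has error at least $1/2$ with probability at least $1/4$ on one of them.*

## A Proof of Theorem 1

Constants $c,C$ depend only on $(L,B)$, and $c_L,C_L'$ only on $L$. Put $\Lambda=\log(np)$, so that $\varepsilon^2=\Lambda/m$ and $\varepsilon\asymp\varepsilon_n$. Let
$$k=\lfloor c_0/\varepsilon^2\rfloor$$
for a small constant $c_0\le1$. The bounds below remain valid when $c_0$ is decreased. The required lower bounds on $\lambda/\varepsilon$ and $n/\Lambda^8$ are chosen last.

Call a vector *sparse* if it has at most $4k$ nonzero entries. We write $\Pi_Q$ for the projection onto the coordinates in $Q$, and $\|J\|_{S_4}=(\operatorname{tr}(JJ^\top)^2)^{1/4}$ for the Schatten-4 norm.

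### A.1 The Population Loss

Let $\bar\phi=\phi-\mu_1$. Since $K$ is the cumulant generating function of $\bar\phi$ under $P_1$, (B3) gives
$$\|\langle a,\bar\phi\rangle\|_{L^q(P_1)}\le C_L'\,q\|a\|_2\qquad(q\ge1).\tag{4}$$
By Bernstein's inequality, $\zeta=\hat\mu-\mu_1$ satisfies $\|\zeta\|_\infty\le C\varepsilon$ with probability at least $1-1/n$. We condition on such a value of $\hat\mu$ throughout. For small $c_0$, we have $|\langle\theta,\zeta\rangle|\le\|\theta\|_2$ for every sparse $\theta$.

Let $F(w)=\mathbb E[e^{\langle w,Z\rangle}-\langle w,Z'\rangle]$, so that $\mathbb Eg=\nabla F$. Since $dP_0/dP_1=\exp(-\langle\theta^*,\bar\phi\rangle-K(-\theta^*))$,
$$N(w):=\mathbb Ee^{\langle w,Z\rangle}=\exp\big(b-\langle\theta,\zeta\rangle+K(\theta-\theta^*)-K(-\theta^*)\big).$$
Differentiating,
$$\partial_bF=N-1,\qquad\nabla_\theta F=N\,\nabla K(\theta-\theta^*)-(N-1)\zeta.\tag{5}$$

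We need a reference point. The inequality $e^x\ge1+x+x^2/2+x^3/6$, together with (B2) and (4), gives $K(\Delta)\ge c_L\|\Delta\|_2^2$ on a ball whose radius depends only on $L$. By convexity, $K(\Delta)\ge c_L\min\{\|\Delta\|_2^2,\|\Delta\|_2\}$ everywhere, after decreasing $c_L$. Convexity also gives $\|\nabla K(\Delta)\|_2\le4L\|\Delta\|_2$ on half the ball in (B3).

Let $\theta^\circ$ minimize $K(\theta-\theta^*)+\lambda\|\theta\|_1$. Comparison with $\theta=0$ gives $K(\theta^\circ-\theta^*)\le K(-\theta^*)\le LB^2$, and so $\|\theta^\circ\|_2\le C_L'(B+B^2)$. On the support of $\theta^\circ$ the gradient has entries $\pm\lambda$, so this support has at most $C/\lambda^2$ elements. Let $S^\circ$ be the support together with the intercept index. Then $|S^\circ|\le k/2$ when $\lambda/\varepsilon$ is large.

Choose $b^\circ$ so that $w^\circ=(\theta^\circ,b^\circ)$ has $N(w^\circ)=1$. Then $|b^\circ|\le\|\theta^\circ\|_2+LB^2$. Hence $\|w^\circ\|_2\le r_0$, where $r_0$ is $B+B^2$ times a constant depending only on $L$. We take $C_L$ in (B3) so large that the radius there exceeds $48r_0+2B$. Let $\mathcal W$ be the set of sparse $w$ with $\|w\|_2\le3r_0$.

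**Lemma 1.** *For $w\in\mathcal W$, sparse unit vectors $a$, and $q\ge1$,*
$$\|e^{\langle w,Z\rangle}\|_{L^{16}}\le C,\qquad\|\langle a,Z\rangle\|_{L^q}+\|\langle a,Z'\rangle\|_{L^q}\le Cq,\qquad c\le a^\top\nabla^2F(w)a\le C.$$

*Proof.* The first bound follows from the formula for $N(16w)$. The second follows from (4) and Cauchy–Schwarz, because $dP_0/dP_1$ is bounded in $L^2(P_1)$. Hölder's inequality then gives the upper bound on $a^\top\nabla^2F(w)a=\mathbb E[e^{\langle w,Z\rangle}\langle a,Z\rangle^2]$.

For the lower bound, write $a=(a_\theta,a_b)$, $Y=\langle a,Z'\rangle$ and $\omega=e^{\langle w,Z'\rangle}\,dP_0/dP_1$. Then $a^\top\nabla^2F(w)a=\mathbb E_1[\omega Y^2]$, and
$$\mathbb E_1Y^2\ge\|a_\theta\|_2^2/L+(a_b-\langle a_\theta,\zeta\rangle)^2\ge c.$$
By (B3), $\mathbb E_1\omega^{-2}\le C$, so $\mathbb E_1[Y^2/\omega]\le C$. Now use $(\mathbb E_1Y^2)^2\le\mathbb E_1[\omega Y^2]\,\mathbb E_1[Y^2/\omega]$. $\square$

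With the constants of the last bound in Lemma 1, fix $\eta=1/C$ and $\rho=1-\eta c/2$. Let $\Phi(w)=w-\eta\nabla F(w)$. Suppose that $|Q|\le4k$ and that $w,w'\in\mathcal W$ are supported on $Q$. Lemma 1 gives
$$\|\Pi_Q(\Phi(w)-\Phi(w'))\|_2\le\rho\|w-w'\|_2,\qquad\|\Phi(w)-\Phi(w')\|_\infty\le C\|w-w'\|_2.\tag{6}$$
It also gives $\|\Pi_{Q'}\Phi(w)\|_2\le C$ for every $|Q'|\le4k$.

### A.2 One Batch

Write $\hat g$ for a batch gradient and $\hat H=\hat g'$ for its Jacobian.

**Lemma 2.** *Let $|Q|\le4k$, let $w,w'\in\mathcal W$ be supported on $Q$, and let $J$ be a fixed matrix with rows indexed by $Q$. For small $c_0$,*
$$\mathbb E\|(I-\eta\hat H_{QQ}(w))J\|_{S_4}^4\le\rho^4\|J\|_{S_4}^4,\tag{7}$$
$$\mathbb E\big\|\Pi_Q\big(\hat g(w')-\hat g(w)-\hat H(w)(w'-w)\big)\big\|_2\le C\|w'-w\|_2^2.\tag{8}$$

*Proof.* Write $D=\hat H_{QQ}-\nabla^2_{QQ}F=m^{-1}\sum_iD_i$, where the $D_i$ are independent centered copies of $e^{\langle w,Z\rangle}Z_QZ_Q^\top$. Every fixed $L^q$ norm of $\|Z_Q\|_2$ is at most $C\sqrt k$. For a unit vector $a$, Lemma 1 and Hölder's inequality therefore give $\mathbb E\|D_1a\|_2^2\le Ck$ and $\mathbb E\|D_1^2a\|_2^2\le Ck^3$.

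In the expansion of $\mathbb E\,a^\top D^4a$, only terms with four equal indices or with two pairs survive. Each paired term is at most $\|\mathbb ED_1^2\|_{\rm op}^2$. For the crossing pattern, this follows from Cauchy–Schwarz applied to $\langle D_jD_ia,D_iD_ja\rangle$. Since $k/m\le c_0$,
$$\|\mathbb ED^4\|_{\rm op}\le C(k^3/m^3+k^2/m^2)\le Cc_0^2.$$
With $M=JJ^\top$, we have $\|DJ\|_{S_4}^4=\operatorname{tr}(D^2MD^2M)\le\operatorname{tr}(D^4M^2)$. Hence $\mathbb E\|DJ\|_{S_4}^4\le Cc_0^2\|J\|_{S_4}^4$. As $\|I-\eta\nabla^2_{QQ}F\|_{\rm op}\le1-\eta c$, the triangle inequality proves (7).

The vector in (8) is an average of $m$ independent copies of $YZ_Q$, where
$$|Y|\le\tfrac12\langle w'-w,Z\rangle^2\big(e^{\langle w,Z\rangle}+e^{\langle w',Z\rangle}\big).$$
Testing against unit vectors shows that its mean has norm at most $C\|w'-w\|_2^2$. Its total variance is at most $C(k/m)\|w'-w\|_2^4$. $\square$

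The bound on $Y$ also shows that the first-order Taylor remainder of $\Phi$, between $w$ and $w'$, is at most $C\|w'-w\|_2^2$ in $\ell_\infty$.

### A.3 Separability in Random Directions

Call a random vector $v$ *admissible* if $\|\langle a,v\rangle\|_{L^8}\le\|a\|_2$ for all $a$. If $J$ has at most $k$ rows $J_j$, Minkowski's inequality gives
$$\big\|\,\|Jv\|_2^2\big\|_{L^4}\le\|J\|_F^2\le\sqrt k\,\|J\|_{S_4}^2,\qquad\big\|\,\|Jv\|_4^2\big\|_{L^4}\le\Big(\sum_j\|J_j\|_2^4\Big)^{1/2}\le\|J\|_{S_4}^2.\tag{9}$$

**Definition 2.** *For a differentiable map $V:\mathbb R^Q\to\mathbb R^{p+1}$, let $\operatorname{Lip}(V)$ be its Lipschitz constant from $\ell_2$ to $\ell_\infty$. Let $\operatorname{Sep}(V)$ be the least constant such that, for all $x$, $J$ and admissible $v$,*
$$\big\|\,\|V(x+Jv)-V(x)-V'(x)Jv\|_\infty\big\|_{L^4}\le\operatorname{Sep}(V)\,\|J\|_{S_4}^2.$$

**Lemma 3.** *Let $G$ be a random differentiable map, independent of $v$. Suppose that for all $x$, $J$ and admissible $v$,*
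$$\mathbb E\|G'(x)J\|_{S_4}^2\le\sigma^2\|J\|_{S_4}^2,\qquad\big\|\,\mathbb E_G\|G(x+Jv)-G(x)-G'(x)Jv\|_2\big\|_{L^4}\le\tau\|J\|_{S_4}^2.$$
*If $\operatorname{Lip}(V)$ and $\operatorname{Sep}(V)$ are finite, then $\bar V=\mathbb E[V\circ G]$ satisfies*
$$\operatorname{Lip}(\bar V)\le\sigma\operatorname{Lip}(V),\qquad\operatorname{Sep}(\bar V)\le\sigma^2\operatorname{Sep}(V)+\tau\operatorname{Lip}(V).$$

*Proof.* Replacing $G(x+Jv)$ by $G(x)+G'(x)Jv$ inside $V$ costs at most $\tau\operatorname{Lip}(V)\|J\|_{S_4}^2$. Next apply Definition 2 conditionally on $G$, with the matrix $G'(x)J$, and average over $G$ by Minkowski's inequality. This gives the second bound, with $\mathbb E[V'(G(x))G'(x)]$ as the linear term. Taking $v\equiv1$ and $J$ a single column shows that this linear term is the derivative of $\bar V$, and that its norm is at most $\sigma\operatorname{Lip}(V)$. $\square$

### A.4 An Idealized Run

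Let $\pi$ be the radial map about $w^\circ$ that fixes distances $y\le r_0$ and sends a distance $y>r_0$ to $r_0+r_0\tanh(y/r_0-1)$. Its Jacobian is a contraction and is $C/r_0$-Lipschitz, in every dimension. If $Q\supseteq S^\circ$ and $|Q|\le k$, then $\pi$ maps $\mathbb R^Q$ into $\mathbb R^Q\cap\mathcal W$.

We define deterministic sets $S_t$ and an idealized run together, adding an imaginary batch for $t=T$. Start with $S_0=S^\circ$ and $\tilde x_0=0$, and put
$$\tilde w_t=\pi(\tilde x_t),\qquad\tilde u_{t+1}=\tilde w_t-\eta\hat g_t(\tilde w_t),\qquad\bar u_{t+1}=\mathbb E\Phi(\tilde w_t),$$
$$S_{t+1}=S^\circ\cup\{j:|\bar u_{t+1,j}|>\eta\lambda/2\},\qquad\tilde x_{t+1}=\mathrm{ST}(\Pi_{S_{t+1}}\tilde u_{t+1}).$$
By induction, $|S_t|\le k$. Indeed, if $|S_t|\le k$, then any $4k$ coordinates of $\bar u_{t+1}$ have $\ell_2$ norm at most $C$. So at most $k/2$ coordinates exceed $\eta\lambda/2$ when $\lambda/\varepsilon$ is large.

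**Lemma 4.** *There is a constant $C_1$ such that the event*
$$\mathcal G=\big\{\|\Phi(\tilde w_t)-\bar u_{t+1}\|_\infty+\|\tilde u_{t+1}-\Phi(\tilde w_t)\|_\infty\le C_1\varepsilon\ \text{ for all }0\le t\le T\big\}$$
*has probability at least $1-C\Lambda^8/n$.*

*Proof.* Fix $t$. For $i\le t$ and $x\in\mathbb R^{S_i}$, let $V_i(x)=\mathbb E[\Phi(\tilde w_t)\mid\tilde x_i=x]$ and $W_i=V_i\circ\mathrm{ST}$. Then $V_t=\Phi\circ\pi$, and for $i<t$,
$$V_i=\mathbb E[W_{i+1}\circ G_i],\qquad G_i(x)=\Pi_{S_{i+1}}\big(\pi(x)-\eta\hat g_i(\pi(x))\big).$$
We have three facts.

- By (6), (9) and the remark after Lemma 2, $\operatorname{Lip}(V_t)\le C$ and $\operatorname{Sep}(V_t)\le C\sqrt k\le C/\varepsilon$.
- The map $\mathrm{ST}$ acts coordinatewise, with a derivative that lies in $[0,1]$ and is $1/\varepsilon$-Lipschitz. By (9), it satisfies Lemma 3 with $\sigma=1$ and $\tau=1/(2\varepsilon)$.
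- Apply Lemma 2 with $Q=S_i\cup S_{i+1}$, and use the properties of $\pi$. This shows that the Taylor remainder of $G_i$ at an increment $y$ has expected norm at most $C\|y\|_2^2$. By (7) and (9), $G_i$ satisfies Lemma 3 with $\sigma=\rho$ and $\tau=C\sqrt k\le C/\varepsilon$.

Thus $\operatorname{Lip}(W_i)\le\rho\operatorname{Lip}(W_{i+1})$ and $\operatorname{Sep}(W_i)\le\rho^2\operatorname{Sep}(W_{i+1})+(C/\varepsilon)\operatorname{Lip}(W_{i+1})$. Backward induction gives
$$\operatorname{Lip}(W_i)\le C\rho^{t-i},\qquad\operatorname{Sep}(W_i)\le C\rho^{t-i}/\varepsilon.\tag{10}$$

Now reveal the pairs in batches $0,\dots,t-1$ one at a time, and consider the Doob martingale of $\Phi(\tilde w_t)$. Given the batches before batch $i$,
$$\Pi_{S_{i+1}}\tilde u_{i+1}=\Pi_{S_{i+1}}\Phi(\tilde w_i)+y_1+\dots+y_m,$$
where the $y_l$ are independent and centered. By Lemma 1, each is $C/m$ times an admissible vector.

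Let $\bar W(x)=\mathbb EW_{i+1}(x+y_{l+1}+\dots+y_m)$. This average of translates also satisfies (10). For a point $x$ determined by the past, the martingale increment due to $y_l$ is
$$M=\bar W(x+y_l)-\mathbb E_{y_l}\bar W(x+y_l)=\bar W'(x)y_l+(\mathrm{rem}-\mathbb E_{y_l}\mathrm{rem}).$$
Apply Definition 2 with $J=(C/m)I$. Conditionally on the past,
$$\big\|\,\|\mathrm{rem}\|_\infty\big\|_{L^4}\le C\rho^{t-i}\frac{\sqrt k}{\varepsilon m^2}\le\frac{C\rho^{t-i}}m.$$
The rows $a_j$ of $\bar W'(x)$ are sparse and have norm at most $C\rho^{t-i}$. So every coordinate of $M$ has conditional variance at most $C\rho^{2(t-i)}/m^2$. Lemma 1 with $q=8\Lambda$ bounds the $L^8$ norms of $\max_j|\langle a_j,Z\rangle|$ and $\max_j|\langle a_j,Z'\rangle|$ by $C\rho^{t-i}\Lambda$. Hölder's inequality then gives
$$\big\|\,\|M\|_\infty\big\|_{L^4}\le C\rho^{t-i}\Lambda/m.$$

Summing over all increments, each coordinate has total conditional variance at most $C/m$. By Markov's inequality, the probability that some increment exceeds $\varepsilon/\Lambda=(m\Lambda)^{-1/2}$ in $\ell_\infty$ is at most $C\Lambda^6/m$.

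We use Freedman's inequality [8] in the following form. If martingale differences $M_l$ have total conditional variance at most $\nu$, then
$$\mathbb P\Big(\Big|\sum_lM_l\Big|\ge x,\ \max_l|M_l|\le y\Big)\le2\exp\Big(-\frac{x^2}{2\nu+2xy/3}\Big).$$
This follows by applying the supermartingale version to $\pm M_l\mathbf 1\{\pm M_l\le y\}$. Take $\nu=C/m$, $y=\varepsilon/\Lambda$ and $x=C_1\varepsilon/2$. For large $C_1$ the right side is at most $2e^{-3\Lambda}$, which permits a union bound over coordinates.

The vector $\tilde u_{t+1}-\Phi(\tilde w_t)$ is a sum of $m$ martingale differences obeying the same bounds, with the $a_j$ replaced by coordinate vectors. A union bound over $t$ gives a failure probability of at most $CT\Lambda^6/m\le C\Lambda^8/n$. $\square$

### A.5 The Two Runs Agree

We claim that on $\mathcal G$, for all $t\le T$, we have $w_t=\tilde w_t$ and $\|w_t-w^\circ\|_2\le r_0$. This holds for $t=0$. Suppose it holds for $t$, so that $u_{t+1}=\tilde u_{t+1}$.

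Outside $S_{t+1}$, we have $|u_{t+1,j}|\le\eta\lambda/2+C_1\varepsilon\le\eta\lambda$. These coordinates are thresholded to zero, and hence $w_{t+1}=\tilde x_{t+1}$.

Let $\mathrm{ST}_0$ be exact soft-thresholding at $\eta\lambda$, again leaving the intercept unchanged. It is nonexpansive, and differs from $\mathrm{ST}$ by at most $\varepsilon/2$ in each coordinate. By (5) and the optimality of $\theta^\circ$, we have $w^\circ=\mathrm{ST}_0(\Phi(w^\circ))$. Both $w_{t+1}$ and $w^\circ$ are supported on $S_{t+1}$, so (6) gives
$$\|w_{t+1}-w^\circ\|_2\le\rho\|w_t-w^\circ\|_2+(C_1+1)\varepsilon\sqrt k\le\rho r_0+(C_1+1)\sqrt{c_0}\le r_0$$
for small $c_0$. Therefore $\pi$ fixes $\tilde x_{t+1}$, and the claim follows.

### A.6 The Mean Stops Moving

Let $(w_t')$ be a second run of (1). It uses one extra independent batch first, and then batches $0,1,\dots$ of the first run. It has the same law as $(w_t)$, and $w_t$ and $w'_{t+1}$ are updated with the same batch.

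Let $\mathcal A_t$ be the event that, for all $i\le t$, the vectors $w_i$ and $w'_{i+1}$ lie within $r_0$ of $w^\circ$ and are supported on $S_i$ and $S_{i+1}$ respectively. This event is independent of batch $t$. Apply (7) with a single column and $Q=S_t\cup S_{t+1}\cup S_{t+2}$, along the segment from $w_t$ to $w'_{t+1}$. Since $\mathrm{ST}$ is coordinatewise nonexpansive,
$$\mathbb E\big[\|w_{t+1}-w'_{t+2}\|_2^2;\mathcal A_{t+1}\big]\le\rho^2\,\mathbb E\big[\|w_t-w'_{t+1}\|_2^2;\mathcal A_t\big].$$
For large $C_0$, it follows that
$$\mathbb E\big[\|w_{T-1}-w'_T\|_2^2;\mathcal A_{T-1}\big]\le4r_0^2\rho^{2T-2}\le\frac1{4n}\le\frac{\varepsilon^2}4.$$

With probability at least $1/2$, the event $\mathcal G$ holds for both runs, and this implies $\mathcal A_{T-1}$. By Markov's inequality, there is an outcome on which $\mathcal G$ holds for both runs and $\|w_{T-1}-w'_T\|_2\le\varepsilon$. On that outcome, $\Phi(w_{T-1})$ is within $C_1\varepsilon$ of $\bar u_T$, and $\Phi(w'_T)$ is within $C_1\varepsilon$ of $\bar u_{T+1}$. By (6),
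$$\|\bar u_T-\bar u_{T+1}\|_\infty\le C\varepsilon.\tag{11}$$
This inequality concerns deterministic vectors, so it holds regardless of the outcome.

### A.7 Conclusion

On $\mathcal G$, the vector $u_T$ is within $C_1\varepsilon$ of $\bar u_T$, and $\Phi(w_T)$ is within $C_1\varepsilon$ of $\bar u_{T+1}$. So (11) gives
$$\|(u_T-w_T)+\eta\nabla F(w_T)\|_\infty\le C\varepsilon.$$
The intercept coordinate of $u_T-w_T$ is zero, so $|N(w_T)-1|\le C\varepsilon$ by (5). The other coordinates are within $\varepsilon/2$ of $\eta\lambda z$ for some $z\in\partial\|\hat\theta\|_1$. Since $\|\nabla K(\hat\theta-\theta^*)\|_2\le C$, equation (5) shows that
$$\xi:=\nabla K(\hat\theta-\theta^*)+\lambda z\quad\text{satisfies}\quad\|\xi\|_\infty\le C\varepsilon.$$
The objective in (2) equals $K(\theta-\theta^*)-\langle\xi,\theta\rangle+\lambda\|\theta\|_1$ up to a constant, and it is strictly convex by (B2). The definition of $\xi$ is its optimality condition. $\square$

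## B Proof of Corollary 2

We follow the fixed-point and primal-dual witness arguments of [20, 21, 9]. We have $\|\xi\|_\infty\le\psi\lambda/4$. Since $K\ge0$, problem (2) restricted to vectors supported on $S$ is coercive. Let $\theta^*+\tilde\Delta$ be its solution, so that $\nabla_SK(\tilde\Delta)=\xi_S-\lambda z$ with $\|z\|_\infty\le1$.

On the cube of radius $2\kappa\lambda$ in $\mathbb R^S$, the hypotheses give $\|R(\Delta)\|_\infty\le\psi\lambda/4$. So the continuous map
$$\Delta\mapsto H_{SS}^{-1}\big(\xi_S-\lambda z-R_S(\Delta)\big)$$
sends this cube into itself, and it has a fixed point by Brouwer's theorem. A fixed point solves $\nabla_SK(\Delta)=\xi_S-\lambda z$, and so equals $\tilde\Delta$ by strict convexity. Finally, for $j\notin S$,
$$|\nabla_jK(\tilde\Delta)-\xi_j|\le(1-\psi)(1+\psi/2)\lambda+\psi\lambda/2\le\lambda.$$
Thus $\theta^*+\tilde\Delta$ also solves the unrestricted problem, and equals $\hat\theta$. $\square$

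## C Proof of Corollary 3

The third derivative of $K$ at $\Delta$ is the third central moment of $\phi$ under $P_{\theta_1^*+\Delta}$. By (4) and Cauchy–Schwarz, it is bounded in all unit directions when $\|\Delta\|_2\le1/(2L)$. Hence
$$\|R(\Delta)\|_\infty\le C_L'\|\Delta\|_2^2\qquad\text{for }\|\Delta\|_2\le1/(2L).$$
In case (d), this gives $(2,c_L/s,c_L/\sqrt s)$-separability over the support.

In case (a), $K$ is a sum of functions of single coordinates. Applying the last display to one coordinate at a time gives $(2,c_L,c_L)$-separability. Also $H$ is diagonal, so $\kappa\le L$ and $\psi=1$ for $S=\operatorname{supp}(\theta^*)$.

In case (b), $H=\Sigma$ and $R=0$, and we take $S=[p]$.

In case (c), the parameter is the upper triangle of the precision matrix. Put $\kappa_\Sigma=|||\Sigma_1|||_\infty$. Up to signs and a factor $1/2$ on the diagonal, the remainder is the matrix $\Sigma_1\Delta\Sigma_1\Delta(I+\Sigma_1\Delta)^{-1}\Sigma_1$. Suppose that $\Delta$ has at most $d$ nonzeros per row and entries at most $1/(3d\kappa_\Sigma)$. Then a Neumann series bounds the entries of this matrix by $\frac32d\kappa_\Sigma^3\|\Delta\|_\infty^2$, as in [21, Lemma 5]. Thus we may take $\beta,\gamma\asymp1/d$.

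In each case, apply Corollary 2. $\square$

## D Proof of Proposition 4

A solution with no false positives solves the problem restricted to the $s+1$ true coordinates and the intercept. Let $\Gamma$ be the population Hessian of that problem at the truth.

The mixture of the two classes has density $e^{-1/4}\cosh(\langle\theta^*,x\rangle/2)$ with respect to $\mathcal N(0,I)$. The logistic weight is $\frac14\operatorname{sech}^2(\langle\theta^*,x\rangle/2)$. By symmetry, $\Gamma$ is block diagonal, with intercept entry $a$ and remaining block $a(I-(1-q)\theta^*\theta^{*\top}/2)$. Here, for a standard normal $G$,
$$a=\tfrac14e^{-1/4}\,\mathbb E\operatorname{sech}(G/\sqrt2),\qquad q=\frac{\mathbb E[G^2\operatorname{sech}(G/\sqrt2)]}{\mathbb E\operatorname{sech}(G/\sqrt2)}.$$
These are universal constants, and $0<q<1$ because $\operatorname{sech}$ decreases in $|G|$. Let $z$ equal one on the coefficients and zero on the intercept. Then
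$$(\Gamma^{-1}z)_1=a^{-1}\big(1+(q^{-1}-1)(1+\sqrt s)/2\big)\ge c_1\sqrt s.$$

Fix a small universal $\delta>0$, and choose the constants in the range of $\lambda$ accordingly. By entrywise Bernstein bounds and a Gaussian norm bound, the following hold with probability at least $1-C/n$.

- The empirical gradient at the truth has $\ell_2$ norm at most $\delta\sqrt s\lambda$.
- The empirical Hessian at the truth is within $\delta$ of $\Gamma$ in operator norm.
- Every restricted feature vector has norm at most $C_2\sqrt{s+\log n}$, with $C_2$ universal.

Consider the ball of radius $C_3\sqrt s\lambda$ about the truth, for a large universal $C_3$. On it, every linear predictor changes by at most $\delta$, so every logistic weight changes by a factor of at most $e^{\delta}$. Hence the empirical Hessian is within $O(\delta)$ of $\Gamma$ throughout the ball. The penalty is $\sqrt{s+1}\,\lambda$-Lipschitz, so strong convexity places the restricted solution inside the ball.

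The radius is less than $s^{-1/2}$, so all $s+1$ coefficients are positive and the subgradient is $z$. The optimality condition now gives $\|\Delta+\lambda\Gamma^{-1}z\|_2=O(\delta\sqrt s\lambda)$ for the error $\Delta$. For small $\delta$, we conclude that $|\Delta_1|\ge c_1\sqrt s\lambda/2$. $\square$

## E Proofs of Theorems 5 and 6

**The construction.** Write $x=(g,z)\in\{\pm1\}\times\mathbb R^{p-1}$. Let $u\in\mathbb R^{p-1}$ have $s$ entries equal to $s^{-1/2}$ and the rest zero. Let $a,\tau\in[0,1/2]$, and let $M$ be either $uu^\top$ or $I$.

The base measure is the law under which $g$ is uniform and $z\mid g\sim\mathcal N(0,I+\tau gM)$. We set $\theta_1^*=0$. For $\Delta=(t,v)$,
$$K(\Delta)=\tfrac12\|v\|_2^2+\log\cosh y,\qquad y=t+\tfrac\tau2v^\top Mv.$$
Thus $H=I$ and $K(\Delta)\le\|\Delta\|_2^2$.

Let $\delta=\|\Delta\|_\infty$. If $M=I$, assume also that $v$ is supported on $\operatorname{supp}(u)$. In both cases, $v^\top Mv\le s\delta^2$ and $\|Mv\|_\infty\le\delta$. The remainder is $R(\Delta)=(\tanh y-t,\ \tau\tanh(y)Mv)$. Using $|\tanh t-t|\le t^2/2$,
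$$|\tanh y-t|\le\tfrac12(1+\tau s)\delta^2.$$
Using $\min\{1,x\}\le\sqrt x$,
$$\tau\delta\,|\tanh y|\le\tau\delta\big(\delta+\min\{1,\tau s\delta^2/2\}\big)\le\tau\big(1+\sqrt{\tau s/2}\big)\delta^2.$$
Both are at most $(1+\tau s)\delta^2$. So the loss is $(2,1/(1+\tau s),\infty)$-separable. This holds over $[p]$ if $M=uu^\top$, and over the first coordinate together with $\operatorname{supp}(u)$ if $M=I$.

Set $\theta_0^*=(-\tau a^2/2,\ au)$, so that $\|\theta^*\|_2\le1$. At this parameter $y=0$. Hence under $P_0$ the sign $g$ is again uniform, and
$$z\mid g\sim\mathcal N\big(a(1+\tau g)u,\ I+\tau gM\big).$$
The first coordinate of $\theta^*$ is $\tau a^2/2$.

**The testing bound.** We compare this model, with $u$ uniformly random, to a null model with $\theta^*=0$. Let $\mathcal L_u$ be the likelihood ratio of the whole data set. In both theorems we will have $s\le p^{1/3}$, $na^2\le c_1^2s\log p$ for a small universal $c_1$, and
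$$\mathbb E_{\rm null}\,\mathcal L_u\mathcal L_{u'}\le\exp\big(Cna^2\langle u,u'\rangle\big).\tag{12}$$
For independent $u,u'$, the overlap $s\langle u,u'\rangle$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial [11, Theorem 4]. Therefore the $\chi^2$-divergence of the mixture from the null satisfies
$$1+\chi^2\le\exp\Big(\frac{s^2}{p-1}\big(p^{Cc_1^2}-1\big)\Big)\le2$$
for all $p\ge2$, provided $c_1$ is small. The total variation distance is then at most $1/2$. By Le Cam's argument [22], any estimator that is the same function of the data in all these models misses the first coordinate by at least $\tau a^2/4$, with probability at least $1/4$, in one of them.

**Theorem 5.** Take $M=uu^\top$, and let the null have $a=\tau=0$. Put $x=\sqrt{\log p/n}\in[\beta,1]$, and choose
$$s=\big\lfloor\min\{(\beta x)^{-2/3},\,x^{-2}\}\big\rfloor\ge1,\qquad a=\tau=c_1x\sqrt s.$$
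Then $s\le\beta^{-4/3}\le p^{1/3}$ and $a\le c_1\le1/2$. Also $1+\tau s\le1+c_1/\beta\le1/\beta$. So all the models lie in $\mathcal P(p,\beta)$, and
$$\tau a^2=c_1^3x^3s^{3/2}\ge c\min\{1,\,x^2/\beta\}.$$

It remains to check (12). Given $g$, the likelihood ratio of one observation is $f(\langle u,z\rangle)$. Here $f$ is the density of $\mathcal N(\mu,1+\tau g)$ relative to $\mathcal N(0,1)$, and $|\mu|\le2a$. A Gaussian integral gives
$$\mathbb Ef^2=(1-\tau^2)^{-1/2}e^{\mu^2/(1-\tau g)}\le1+Ca^2.$$
Let $f_l$ be the coefficients of $f$ in the orthonormal Hermite basis, so that $f_0=1$. Since $0\le\langle u,u'\rangle\le1$,
$$\mathbb E\,f(\langle u,z\rangle)f(\langle u',z\rangle)=1+\sum_{l\ge1}f_l^2\langle u,u'\rangle^l\le1+Ca^2\langle u,u'\rangle.$$
Averaging over $g$ and multiplying over the $2n$ observations proves (12).

For the last assertion, let $(\bar g,\bar z)$ be the sample mean of either class. The generative maximum likelihood estimate is
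$$\hat v=\bar z-\frac{\tau\bar g}{1+\tau\bar g}\langle u,\bar z\rangle u,\qquad\hat t=\operatorname{artanh}\bar g-\frac\tau2\langle u,\hat v\rangle^2.$$
The mean of $\bar g$ is zero, and that of $\langle u,\bar z\rangle$ is at most $1/2$. These two quantities and all coordinates of $\bar z$ are within $O(\sqrt{\log p/n})$ of their means, with probability at least $1-1/p$. The error bound follows. $\square$

**Theorem 6.** Take $M=I$ and $\tau=1/2$, so that $h$ is fixed. Let $a=c_1\min\{1,\sqrt{s\log p/n}\}$, and let the null have $a=0$. The sample from class 1 has the same law in every model. One observation from class 0 contributes the factor
$$\mathbb E_g\exp\big(a^2(1+\tau g)\langle u,u'\rangle\big)\le\exp\big(2a^2\langle u,u'\rangle\big),$$
which proves (12). Since $h$ does not vary, the testing bound applies to all estimators. $\square$

## F Proof of Proposition 7

Let $\varphi$ be the standard normal density. The first model has $h=\varphi$ and $(\theta_0^*,\theta_1^*)=(B,0)$. The second has $h(x)\propto\varphi(x)e^{-(x-B/2)_+}$ and $(\theta_0^*,\theta_1^*)=(B+1,0)$. The two targets differ by one.

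Every member of either family is $1$-strongly log-concave. So $K(\Delta)\le\Delta^2/2$, and $|K'''|$ is bounded by a universal constant. The density of class 1 is at most $2\varphi$, so its variance is bounded below. This gives (B2)–(B4).

Each class of the second model is obtained from the same class of the first by multiplying the density by a function with values in $[0,1]$ and renormalizing. That function equals one on $\{x\le B/2\}$ for class 1, and on $\{x\ge B/2\}$ for class 0. Each class therefore changes by at most $\mathbb P(\mathcal N(0,1)>B/2)\le e^{-B^2/8}/2$ in total variation. The two data sets are within $ne^{-B^2/8}\le1/2$ in total variation, and Le Cam's argument completes the proof. $\square$
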